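\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\allowdisplaybreaks

\begin{document}

\title{How Far the Trace Test for Two Large Scale Covariance Matrices
Can Be Improved for Non-regular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This work starts from the invariant trace test of \citet{Koo}, whose power
they examine against $\Sigma_1=\lambda\Sigma_2$, mostly for data with uniform entries.
We ask how much better any test can do. We assume zero means, one known entry
distribution, comparable sample sizes, and a dimension $p$ that is at most a fixed
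fraction, less than one, of $N=n_1+n_2$. For uniform entries, we prove that the minimax
detection boundary for $|\lambda-1|$ has order $1/N$, whatever $p$ is. More generally, it
has order $p^{-1}(p/N)^{1/\beta}$ for symmetric Beta-type entries of index $0<\beta<2$.
The lower bound covers all tests, and an invariant test attains it. Thus, for uniform
entries and $p/N\to y$, the trace test has the optimal rate, but its efficiency is of
order $y$ when $y$ is small. We also find a sharp threshold for entries with a finite
fourth moment that mix an almost everywhere continuous density with atoms of total mass
$\rho$, not all at zero. If $\rho<y$, no invariant test improves the rate $1/N$. If
$\rho>y$, one invariant test has exponentially small errors over all pairs
$(\Sigma_1,\Sigma_2)$, with no separation between the hypotheses.
\end{abstract}

\section{Introduction}\label{intro}

We study how small a difference between two covariance matrices can be detected when the
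data are not normal. The observations are
\[
\bz_i^{(l)}=\Sigma_l^{1/2}\bx_i^{(l)}\in\mathbb{R}^p,\qquad i=1,\ldots,n_l,\quad l=1,2,
\]
where $\Sigma_l^{1/2}$ is the symmetric root of an unknown positive definite matrix. The
entries of all $\bx_i^{(l)}$ are independent and identically distributed (IID), from a
known law $F$ with mean zero and variance one. With $N=n_1+n_2>p$ observations in all,
the problem is
\begin{equation}\label{eqn:hypothesis}
\mathcal{H}_0:\Sigma_1=\Sigma_2\quad\mbox{versus}\quad\mathcal{H}_1:\Sigma_1\neq\Sigma_2 .
\end{equation}

\citet{Koo} test (\ref{eqn:hypothesis}) by a standardized trace $\mathcal{K}$ of the
Beta-matrix, a statistic also analyzed by \citet{Zhang20}. In simulations with
$\Sigma_1=(1+a/n_1)\Sigma_2$, they find it more powerful than the modified likelihood
ratio tests of \citet{Zhang19}, and they leave open whether better tests exist. Three of
their four simulation cases have uniform entries.

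The optimality results we know do not apply to those cases. For normal data, the trace is
locally best invariant \citep{Giri}, and high dimensional optimality in one-sample
problems is studied by \citet{CaiMa} and \citet{Hansen}. \citet{Hallin} treat regular
elliptical laws in fixed dimension. When $F$ has finite Fisher information for scale, a
two-point argument shows that $\Sigma_1=\lambda\Sigma_2$ is undetectable for
$|\lambda-1|\ll(Np)^{-1/2}$. For uniform entries it gives only $(Np)^{-1}$, and this rate
would be attained by a sample maximum if $\Sigma_2$ were known. Such fast rates are
classical in fixed dimension \citep{IH,Smith}; see \citet{YiNeykov} for regression with
uniform noise. The question is how much of the fast rate survives $p(p+1)/2$ nuisance
parameters. We show that the answer for uniform entries is $1/N$, which is neither of the
two rates above and does not depend on $p$.

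Section 2 constructs the new tests and states matching lower bounds, first for densities
with sharp ends and then for laws with atoms. Section 3 uses them to measure the loss of
$\mathcal{K}$. Section 4 lists what remains open. The theorems are proved in the
Appendix.

\section{Alternative invariant tests and lower bounds}\label{main}

Let $Z$ be the $p\times N$ data matrix. A test $\phi$ is invariant if $\phi(WZ)=\phi(Z)$
for every invertible $W$. Such a test may use more than the eigenvalues of the
Beta-matrix, and ours do. We write $\E_{\Sigma_1,\Sigma_2}\phi$ for the rejection
probability.

We say that $F$ is of \emph{Beta type with index $\beta$} if, after rescaling by a
constant, it has density
\begin{equation}\label{eqn:density}
f(x)=q(x)(1-x^2)^{\beta-1},\qquad |x|<1,
\end{equation}
where $q$ is even, positive and infinitely differentiable on $[-1,1]$. The uniform law
and all symmetrically truncated normal laws have $\beta=1$. For these laws we work on the
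scale (\ref{eqn:density}), absorbing the constant in $\Sigma_l$.

Suppose $\min(n_1,n_2)\ge\kappa N$. We set aside $n=\lfloor\kappa N/4\rfloor$
observations from each sample and use the rest for training. For a function $T$ built
from the training data, the observations set aside give
\begin{equation}\label{eqn:self}
\mathcal{S}(T)=\frac{|\sum_{i=1}^nD_i|}{(\sum_{i=1}^nD_i^2)^{1/2}},\qquad
D_i=T(\bz_i^{(1)})-T(\bz_i^{(2)}),
\end{equation}
with $0/0=0$. This is the self-normalized statistic of \citet{Efron}. The constants
$c_0,\Lambda,C_1,\gamma$ below are chosen in the Appendix. If $p>c_0N$, we take
$T_0(\bz)=\bz^\top S^{-1}\bz$, where $S$ is the sum of $\bz\bz^\top$ over the training
data.

If $p\le c_0N$, put $\delta=(\Lambda p/n)^{1/\beta}$ and
$L=\lfloor\gamma/\delta\rfloor$. From $n$ training observations of the second sample, we
find a matrix $W$ that makes them resemble a sample from $f^{\otimes p}$, in the sense of
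(G1)--(G3) in the Appendix. This is a form of independent component analysis
\citep{FJK,AuddyYuan}. It recovers each latent coordinate with an error of order $\delta$.
We aim to detect a change of scale of order $\delta/p$, so we need a statistic that is
insensitive to these errors.

Let $\varphi$ be the characteristic function of $f$, let $\omega_m$ be its zero nearest
to $\pi m+\pi(\beta-1)/2$, and define
\begin{equation}\label{eqn:psi}
\psi(u)=L^{\beta-2}\sum_{m=L+1}^{2L}(-1)^m\cos(\omega_mu).
\end{equation}
If $x\sim f$, then $\E\psi(x+\zeta)=0$ for every $\zeta$ independent of $x$. The same
property of zeros underlies dithering \citep{Schuchman}. Hence the other coordinates
cause no bias once the scale of each row of $W$ is right. We calibrate the scales on $n$
further training observations $\bz_i$ of the second sample:
\begin{equation}\label{eqn:calib}
s_j=1-2C_1\delta+{\rm Leb}\Big\{s:\ |s-1|\le2C_1\delta,\
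\sum_{i=1}^n\psi\big(s(W\bz_i)_j\big)<0\Big\}.
\end{equation}
We then use one function for large changes of scale and one for small changes,
\[
T_1(\bz)=\mathbf{1}\{|(W\bz)_1|>1-2C_1\delta\},\qquad
T_2(\bz)=\sum_{j=1}^p\psi\big(s_j(W\bz)_j\big).
\]
The test $\phi^*$ rejects if $\mathcal{S}(T)>\sqrt{2/\varepsilon}$ for one of the
functions in use, that is, $T_0$ in the first case and $T_1$ or $T_2$ in the second. It
accepts if $S^{-1}$ or $W$ is needed and does not exist.

\begin{thm}\label{thm:1}
Let $\varepsilon,\kappa\in(0,1)$, and assume (i) (distribution) $F$ is of Beta type with
index $0<\beta<2$, and (ii) (dimensions) $\min(n_1,n_2)\ge\kappa N$ and
$1\le p\le(1-\kappa)N$. Put
\[
r_N=\frac1p\Big(\frac pN\Big)^{1/\beta}.
\]
There are positive $c_*,C_*,N_0$, depending only on $F,\kappa,\varepsilon$, such that the
following hold for $N\ge N_0$ and $\lambda>0$.
\begin{itemize}
\item[(a)] If $|\lambda-1|\le c_*r_N$, then every test $\phi$, invariant or not, satisfies
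\[
\inf_\Sigma\E_{\lambda\Sigma,\Sigma}\,\phi\le\sup_\Sigma\E_{\Sigma,\Sigma}\,\phi+\varepsilon .
\]
\item[(b)] The test $\phi^*$ is invariant. It rejects with probability at most
$\varepsilon$ whenever the two samples have a common distribution, even one outside the
model. If $|\lambda-1|\ge C_*r_N$, then
$\E_{\lambda\Sigma,\Sigma}\,\phi^*\ge1-\varepsilon$ for every $\Sigma$.
\end{itemize}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

For uniform entries $r_N=1/N$. At fixed $N$, the rate improves with the dimension when
$\beta>1$ and deteriorates when $\beta<1$.

When $p$ is proportional to $N$, all these rates are of order $1/N$. We next ask how
singular $F$ must be before this rate can be beaten. Let $\mathcal{A}$ be a finite set of
atoms of $F$, and let $\eta>0$. Call $w\in\mathbb{R}^p$ a \emph{witness} if
\begin{itemize}
\item[(W1)] in each sample and for each $a\in\mathcal{A}$, the proportion of observations
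with $w^\top\bz=a$ is within $\eta$ of $F\{a\}$;
\item[(W2)] the pooled observations with $w^\top\bz\in\mathcal{A}$ span $\mathbb{R}^p$.
\end{itemize}
The test $\phi^\circ$ accepts if and only if the witnesses span $\mathbb{R}^p$. It is
invariant.

\begin{thm}\label{thm:2}
Assume (i) (distribution) $F=\rho F_d+(1-\rho)F_c$ has a finite fourth moment, where
$0\le\rho\le1$, $F_d$ is discrete and $F_c$ has an almost everywhere continuous density,
and (ii) (dimensions) $N\to\infty$, $p/N\to y\in(0,1)$ and $n_1/N\to\nu\in(0,1)$.
\begin{itemize}
\item[(a)] If $\rho<y$, there is a constant $C$ such that, for every bounded sequence
$a_N$, uniformly over $\Sigma$ and over invariant tests $\phi$,
\[
\big|\E_{(1+a_N/n_1)\Sigma,\Sigma}\,\phi-\E_{\Sigma,\Sigma}\,\phi\big|\le C|a_N|+o(1).
\]
\item[(b)] If $\rho>y$ and $F$ has an atom other than zero, there are $\mathcal{A}$,
$\eta$ and $c>0$ such that, for large $N$,
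\[
\sup_\Sigma\E_{\Sigma,\Sigma}\,\phi^\circ\le e^{-cN},\qquad
\inf_{\Sigma_1\neq\Sigma_2}\E_{\Sigma_1,\Sigma_2}\,\phi^\circ\ge1-e^{-cN}.
\]
\end{itemize}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Part (b) covers all alternatives, not only proportional ones, and allows
$p>\max(n_1,n_2)$. For random signs it applies at every $y<1$. For standard normal
entries clipped at $\pm1$ and rescaled, the transition is at $y=\rho\approx0.317$. The
threshold parallels that of \citet{WuVerdu} in compressed sensing, where the weight of
the continuous part determines how many linear measurements are needed. There the
measurement matrix is given, whereas here its role is played by the other, unobserved,
latent coordinates.

\section{Power comparison}\label{power}

We compare these limits with the power of $\mathcal{K}$, computed with known means. Let
$p/N\to y\in(0,1)$ and $n_1/N\to\nu\in(0,1)$, with $y\notin\{\nu,1-\nu\}$, and let $F$
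have fourth moment $\Delta+3$. The statistic $\mathcal{K}$ is the centered sum of those
eigenvalues of the Beta-matrix that are below one, divided by $\sigma_n$. By Theorem 1 of
\citet{Koo}, it tends to $N(0,1)$ under $\mathcal{H}_0$, and in our notation
\[
\sigma_n^2\to\nu(1-\nu)y(1-y)\{2+\Delta(1-y)\}.
\]
Under $\Sigma_1=\lambda\Sigma_2$, each null eigenvalue $b$ becomes
$\lambda b/\{1+(\lambda-1)b\}$. For $\lambda=1+a/n_1$, the sum therefore increases by
$(a/n_1)\sum b(1-b)+O(1/N)$. The limiting spectral distribution in Section 2 of that
paper gives $p^{-1}\sum b(1-b)\to\nu(1-\nu)(1-y)$. Hence
\begin{equation}\label{eqn:Kpower}
\mathcal{K}\overset{d}{\longrightarrow}N(a\theta,1),\qquad
\theta^2=\frac{(1-\nu)\,y(1-y)}{\nu\{2+\Delta(1-y)\}} .
\end{equation}
As a check, take uniform entries and $(n_1,n_2,p)=(400,400,360)$. At $a=3,7,10$, formula
(\ref{eqn:Kpower}) gives two-sided $5\%$ powers $0.252$, $0.853$, $0.990$. Their Table 2
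reports $0.252$, $0.836$, $0.994$.

Now fix $\nu$ and a law of Beta type with index $0<\beta<2$. For fixed $y$,
(\ref{eqn:Kpower}) and Theorem \ref{thm:1}(a) show that $\mathcal{K}$ has the optimal rate
among all tests. The constants behave differently. Let $a_{\mathcal{K}}$ be the value of
$a>0$ at which $\mathcal{K}$ reaches limiting power $0.95$ at level $0.05$. Let
$a_{\rm opt}$ be the infimum of the values at which some test does so uniformly in
$\Sigma$. Since $n_1r_N\to\nu y^{1/\beta-1}$, we obtain, as $y\to0$,
\[
a_{\mathcal{K}}\asymp y^{-1/2},\qquad a_{\rm opt}\asymp y^{1/\beta-1},\qquad
(a_{\rm opt}/a_{\mathcal{K}})^2\asymp y^{2/\beta-1}.
\]
The last ratio is the efficiency of $\mathcal{K}$, and it has order $y$ for uniform
entries. In particular, take $a=2C_*\nu y^{1/\beta-1}$ with $y$ small. The limiting power
of $\mathcal{K}$ is then arbitrarily close to its level, while the invariant test
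$\phi^*$ has level $\varepsilon$ and power at least $1-\varepsilon$.

\section{Conclusion}

For Beta-type entries of index below two, we have found the minimax rate for proportional
alternatives and the order of the efficiency of the trace test. For mixed laws with a
nonzero atom, we have located the atomic mass at which the trace test stops being rate
optimal among invariant tests.

Our tests are theoretical benchmarks. They use $F$, we give no efficient algorithm for
them, and $\phi^\circ$ requires exact observations. The constants in Theorem \ref{thm:1}
are not sharp, so we do not decide whether $\mathcal{K}$ can be beaten at the values
$y\approx0.5$ simulated by \citet{Koo}. For non-invariant tests, our proof of Theorem
\ref{thm:1}(a) uses ill-conditioned matrices $\Sigma$, and we do not know the threshold
that replaces $\rho=y$. The critical case $\rho=y$ is also left open.

\section*{Appendix: Proofs of Theorems \ref{thm:1} and \ref{thm:2}}

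We write $\TV$ for total variation distance and $d_H$ for the $L^2$ distance between
square roots of densities. Recall that $\TV\le d_H$ and that $d_H^2$ is subadditive over
independent coordinates. The following published results are used.

\begin{lem}\label{lem:tools}
\begin{itemize}
\item[(1)] \emph{(\citealp[Section 8.3]{Vershynin}, with the bounded differences
inequality.)} For $n$ IID observations and a class of sets of VC dimension $d$, all
empirical frequencies are within $C\sqrt{d/n}+s$ of the true probabilities, except with
probability $e^{-2ns^2}$. In $\mathbb{R}^k$, the half-spaces and the sets
$\{u^\top\bx=a\}$ each have $d\le k+1$.
\item[(2)] \emph{(\citealp[Section 4.6]{Vershynin}.)} Let $Y$ be $p\times n$ with IID
bounded centered entries of variance $v$. If $0<\eta<1$ and $n\ge Cp/\eta^2$, then
$\|YY^\top/(nv)-I\|\le\eta$ except with probability $2e^{-c\eta^2n}$.
\item[(3)] \emph{(\citealp{YBK}.)} A $p\times N$ matrix, $p\le N$, with IID centered
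entries of variance at most one and finite fourth moment has norm at most $3\sqrt N$ with
probability tending to one.
\item[(4)] \emph{(\citealp{Tikhomirov}.)} Fix a nondegenerate law and $d>1$. For large
$m\ge dk$, an $m\times k$ matrix with IID entries from this law has smallest singular
value at least $c\sqrt m$, except with probability $e^{-cm}$.
\item[(5)] \emph{(\citealp{RV}.)} If $\xi$ has independent coordinates with densities
bounded by $A$, and $P$ is an orthogonal projection of rank $d$, then
$\Prob(|P\xi|\le s\sqrt d)\le(CAs)^d$.
\item[(6)] \emph{(\citealp{Rogozin}.)} If $\bx$ has IID coordinates from a nondegenerate
law $F$ and $w$ has at least $k$ nonzero coordinates, then
$\sup_a\Prob(w^\top\bx=a)\le C_F/\sqrt k$.
\item[(7)] \emph{(\citealp[Section 2.8]{Erdelyi}, applied to $f(x)$ and $xf(x)$.)} Under
(\ref{eqn:density}), with $c_f=2^\beta\Gamma(\beta)q(1)$ and $\omega\to\infty$,
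\begin{align*}
\varphi(\omega)&=c_f\,\omega^{-\beta}\{\cos(\omega-\pi\beta/2)+O(1/\omega)\},\\
\varphi'(\omega)&=-c_f\,\omega^{-\beta}\{\sin(\omega-\pi\beta/2)+O(1/\omega)\}.
\end{align*}
\end{itemize}
\end{lem}

Let $X$ be the $p\times N$ matrix of latent entries, and put $1+t=\sqrt\lambda$. Let
$X^t$ be $X$ with its first $n_1$ columns multiplied by $1+t$. Under a proportional
alternative, $Z=AX^t$ with $A$ symmetric and positive definite. We have
$|t|\le|\lambda-1|$, and $|\lambda-1|\le3|t|$ when $|t|\le1$. Since
$r_N\le(Np)^{-1/2}\to0$, it suffices to prove Theorem \ref{thm:1} with $|t|$ in place of
$|\lambda-1|$. In that proof, $v$ is the variance of $f$, the constants $c,C$ depend only
on $f$, and $C'$ may also depend on $\kappa$ and $\varepsilon$. Each theorem has a lower
bound part and an upper bound part.

\begin{proof}[Proof of the lower bound part of Theorem \ref{thm:1}]
The plan is to use the unknown matrix $A$ to cancel the change of scale at the entries
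closest to $\pm1$. Assume $|t|\le1/2$.

\medskip\noindent\emph{Step 1: a smooth mixture.}
Choose a nonnegative $\chi\in C_c^\infty(-1,1)$ with
$\sum_{\ell\in\mathbb{Z}}\chi^2(u-\ell)=1$. Define $\pi_\ell>0$ and $h_\ell\ge0$ by
\[
\pi_\ell h_\ell(x)^2=f(x)\chi^2({\rm artanh}\,x-\ell),\qquad \int h_\ell^2=1 .
\]
We generate each entry by drawing a label $\ell$ with probability $\pi_\ell$ and then
drawing from $h_\ell^2$. Put $\mu_\ell=\tanh\ell$ and $\tau_\ell=e^{-2|\ell|}$, and call
$\tau_\ell$ the width. On the support of $h_\ell$ we have $1-x^2\asymp\tau_\ell$ and
$|x-\mu_\ell|\le C\tau_\ell$. It follows that $\pi_\ell\asymp\tau_\ell^\beta$ and
$|h_\ell'|\le C\tau_\ell^{-3/2}$. Thus
\begin{equation}\label{eq:labels}
\Prob(\tau\le s)\le Cs^\beta,\qquad \|h_\ell'\|_2\le C/\tau_\ell,\qquad
\|(x-\mu_\ell)h_\ell'\|_2\le C .
\end{equation}
Multiplication by $1+t$ is a dilation about $\mu_\ell$ followed by a shift by
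$t\mu_\ell$. So, for $x\sim h_\ell^2$ and real $u$,
\begin{equation}\label{eq:hell}
d_H\big((1+t)x,\ x+u\big)\le C|t|+C|u-t\mu_\ell|/\tau_\ell .
\end{equation}
Conditioning on the labels and taking $u=0$ gives
\[
\TV(X^t,X)^2\le Np\,\E\min(2,Ct^2/\tau^2)\le CNp|t|^\beta
=Cp^{2-\beta}(|t|/r_N)^\beta .
\]
This proves the claim for bounded $p$. From now on, $p$ exceeds a sufficiently large
constant depending on $f$.

\medskip\noindent\emph{Step 2: a prior on $A$.}
Fix an integer $K>2/\beta$. Divide the rows into $m=\lfloor p/K\rfloor$ groups, each of
size between $K$ and $2K$. Let $\Pi$ be the orthogonal projection onto the span of the
group indicators, and put $\Pi^\perp=I-\Pi$ and
$\mathcal{Q}=\{Q:Q=\Pi^\perp Q\Pi\}$. We claim that, for any jointly distributed random
matrices $Y\in\mathbb{R}^{p\times N}$ and $Q_0\in\mathcal{Q}$,
\begin{equation}\label{eq:reduce}
\inf_A\E\phi(AX^t)-\sup_A\E\phi(AX)\le\TV(X^t,Y)+\TV\big((I+Q_0)Y,X\big).
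\end{equation}
The argument uses Hunt--Stein averaging \citep[Chapter 8]{LR}. Let $Q$ be uniform on the
ball of radius $R$ in $\mathcal{Q}$, independently of everything else. For
$0<\eta<R^{-2}$, the matrix
\[
A=\Pi+\eta(\Pi^\perp+Q+Q^\top)
\]
is symmetric, and it is positive definite by the Schur complement criterion. Moreover,
$(\Pi+\eta^{-1}\Pi^\perp)A=I+Q+\eta Q^\top$. The left side of (\ref{eq:reduce}) is
therefore at most
\[
\TV\big((I+Q+\eta Q^\top)X^t,\ (I+Q+\eta Q^\top)X\big).
\]
Both $X$ and $X^t$ have densities, and invertible linear changes of variable act
continuously on $L^1$. So this bound tends to $\TV((I+Q)X^t,(I+Q)X)$ as $\eta\to0$.
Because $(I+Q)(I+Q_0)=I+Q+Q_0$, the limit is at most the right side of
(\ref{eq:reduce}) plus
\[
\TV\big((I+Q)Y,\ (I+Q+Q_0)Y\big).
\]
For each fixed $Q_0$, $\TV(Q,Q+Q_0)\to0$ as $R\to\infty$. Conditioning on $(Y,Q_0)$ and
using dominated convergence proves (\ref{eq:reduce}).

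\medskip\noindent\emph{Step 3: the choice of $Y$.}
A cell $(g,i)$ consists of the entries of group $g$ in column $i$. Let $\tau_{gi}^+$ and
$\tau_{gi}^-$ be the largest and smallest widths in the cell. We define a matrix $V$ from
the labels alone. For $i>n_1$, let $V_{ji}=0$. For $i\le n_1$, let
$V_{ji}=t\mu_{\ell_{ji}}$, except at the first entry of largest width in each cell, where
$V_{ji}$ is chosen to make the cell sum zero. Then $\Pi V=0$ and $|V_{ji}|\le2K|t|$.

Put $Y=X+V$. Since $\Prob(\tau^+_{gi}\le s)\le Cs^{K\beta}$ and $K\beta>2$, we have
$\E(\tau_{gi}^+)^{-2}\le C$. Conditioning on the labels and applying (\ref{eq:hell}),
\begin{equation}\label{eq:first}
\TV(X^t,Y)^2\le CNpt^2\le Ct^2/r_N^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the choice of $Q_0$.}
Let $k=\lfloor m/2\rfloor$, and fix a group $g$. Let $\Omega=\Omega_g$ be the $k$ columns
with the smallest $\tau^-_{gi}$, with ties broken by index. Let $G$ be the
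$(m-1)\times N$ matrix whose rows are the sums of the rows of $X$ over each of the other
groups. It is independent of the labels and entries of group $g$. Its entries are
independent, symmetric and bounded. They have bounded densities, because $|\varphi|^K$ is
integrable by Lemma \ref{lem:tools}(7). For $j\in g$, define
\begin{equation}\label{eq:U}
b_j=G_\Omega(G_\Omega^\top G_\Omega)^{-1}V_{j,\Omega}^\top,\qquad U_j=V_j-b_j^\top G,
\end{equation}
where $V_j$ is row $j$ of $V$ and the subscript $\Omega$ selects columns. Then $U_j$
vanishes on $\Omega$, and $\sum_{j\in g}b_j=0$. Doing this for every group gives a matrix
$U$ with $\Pi U=0$ and $U-V=Q_0X$ for some $Q_0\in\mathcal{Q}$. Since $Q_0V=0$,
\[
(I+Q_0)Y=X+U .
\]

We next bound $U$. A diagonal entry of $(G_\Omega^\top G_\Omega)^{-1}$ is the inverse
squared distance from one column of $G_\Omega$ to the span of the others. By Lemma
\ref{lem:tools}(5) with $d=m-k\ge3$, its mean is at most $C/m$. The off-diagonal entries
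have mean zero, as we see by changing the sign of one column. Thus, given the labels of
group $g$, the mean of $|b_j|^2$ is at most $Ckt^2/m$. A column $G_i$ with
$i\notin\Omega$ is conditionally independent of $b_j$ and is centered, with covariance at
most $CI$. Therefore
\begin{equation}\label{eq:Usize}
\E\big(U_{ji}^2\mid\mbox{labels of group }g\big)\le Ct^2,\qquad j\in g .
\end{equation}

\medskip\noindent\emph{Step 5: the distance between $X+U$ and $X$.}
Condition on all labels. Then $X$ has density $h^2$, where $h=\prod_{g,i}h_{gi}$ is a
product over cells of smooth compactly supported functions. The matrix $U$ depends only
on the cell sums of $X$, and its own cell sums vanish. So $X\mapsto X+U$ is a translation
on each fiber where the cell sums are fixed. Applying
$\|h(\cdot-u)-h\|_2\le\|\langle u,\nabla h\rangle\|_2$ on each fiber,
\[
d_H(X+U,X)^2\le\int\Big(\sum_{g,i}\langle U_{gi},\nabla h_{gi}\rangle
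\prod_{(g',i')\neq(g,i)}h_{g'i'}\Big)^2,
\]
where $U_{gi}$ is the part of $U$ in cell $(g,i)$.

The cross terms vanish. Indeed, a fiber is a product of hyperplanes, one for each cell.
On the hyperplane of cell $(g,i)$, the function
$h_{gi}\langle U_{gi},\nabla h_{gi}\rangle$ is a derivative of $h_{gi}^2/2$ in a fixed
tangent direction, so it integrates to zero. In the square terms, $U_{gi}$ does not
depend on the entries of group $g$, and $\int|\nabla h_{gi}|^2\le C(\tau_{gi}^-)^{-2}$.
Averaging over the labels and using (\ref{eq:Usize}),
\[
\TV(X+U,X)^2\le Ct^2\sum_g\E\sum_{i\notin\Omega_g}(\tau_{gi}^-)^{-2}.
\]
Let $\tau_{(l)}$ be the $l$-th smallest of $\tau^-_{g1},\ldots,\tau^-_{gN}$. By
(\ref{eq:labels}) and a union bound, $\Prob(\tau_{(l)}\le s)\le(CNs^\beta/l)^l$. Hence
$\E\tau_{(l)}^{-2}\le C(N/l)^{2/\beta}$ for $l\ge4/\beta$. As $2/\beta>1$ and
$k\asymp m\asymp p$,
\[
\TV(X+U,X)^2\le Ct^2m\sum_{l>k}(N/l)^{2/\beta}\le Ct^2p^2(N/p)^{2/\beta}=Ct^2/r_N^2 .
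\]
With (\ref{eq:first}), this bounds (\ref{eq:reduce}) by $C|t|/r_N$.
\end{proof}

For the upper bound, we first specify $W$. Let $b=\sqrt v/2$, and let $\eta>0$ be a small
constant depending on $f$. Let $\mathcal{G}$ be the set of $p\times n$ matrices $Y$, with
columns $\mathbf{y}_i$, such that
\begin{itemize}
\item[(G1)] $\|YY^\top/(nv)-I\|\le\eta$;
\item[(G2)] the proportion of columns in each half-space is within $\eta$ of its
probability under $f^{\otimes p}$;
\item[(G3)] all entries lie in $[-1,1]$, and
$\max_i|w^\top\mathbf{y}_i|\ge(1-\delta)|w_j|+b|w_{-j}|$ for all $w$ and $j$.
\end{itemize}
Here $w_{-j}$ is $w$ with coordinate $j$ set to zero. If $Z'$ is the first training
batch, $W$ is a matrix with $WZ'\in\mathcal{G}$. Let $Z_0$ be the first $p$ columns of
$Z'$. We take $W=W_0Z_0^{-1}$, with $W_0$ selected measurably from $Z_0^{-1}Z'$, and we
accept if $Z_0$ is singular. This makes $\phi^*$ invariant.

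\begin{lem}\label{lem:pilot}
Let $\eta$, and then $\delta$ and $p/n$, be small enough, and let $\Lambda$ be large
enough, in terms of $f$.
\begin{itemize}
\item[(1)] A matrix with IID entries from $f$ lies in $\mathcal{G}$, except with
probability $Ce^{-cn}+2pe^{-c\Lambda p}$.
\item[(2)] If $Y\in\mathcal{G}$ and $MY\in\mathcal{G}$, then, after a signed permutation
of the columns of $M$, row $j$ of $M$ is within $C_1\delta$ of $e_j$ for every $j$. Here
$C_1=3+4/b$.
\end{itemize}
\end{lem}

\begin{proof}
(1) Conditions (G1) and (G2) follow from Lemma \ref{lem:tools}(2) and (1). For (G3), fix
$j$. Except with probability $e^{-c\Lambda p}$, at least $cn\delta^\beta=c\Lambda p$
columns have $j$-th entry above $1-\delta$. Their other coordinates are still IID. By
symmetry and the Paley--Zygmund inequality, $\Prob(u^\top\bx>b)\ge c$ for every unit
vector $u$. By Lemma \ref{lem:tools}(1), except with probability $e^{-c\Lambda p}$, every
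such half-space with $u_j=0$ contains one of the selected columns. This gives (G3) for
$w_j\ge0$, and hence for all $w$. Take a union bound over $j$.

(2) In this part, $o(1)$ refers to $\eta\to0$, uniformly in $p$ and $n$. By (G1), all
singular values of $M$ are $1+o(1)$. Let $w$ be a row of $M$. By (G2) for $Y$ and for
$MY$, the law of $w^\top\bx$ is within Kolmogorov distance $2\eta$ of the law $f$. Both
are uniformly sub-Gaussian, so their moments of any fixed order differ by $o(1)$. Being
symmetric and bounded, the law $f$ has a nonzero cumulant of some even order $k\ge4$.
Hence $\sum_jw_j^k=1+o(1)$. Since also $\sum_jw_j^2=1+o(1)$, we get
$\max_j|w_j|=1+o(1)$.

The columns of $M$ have norm $1+o(1)$, so these large entries lie in distinct columns.
The set $\mathcal{G}$ is invariant under signed permutations of rows. We may thus assume
that the diagonal entries of $M$ are $1+o(1)$, and that the off-diagonal part of each row
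and column has norm $o(1)$. The same holds for $M^{-1}$, because
$\|M^{-1}-M^\top\|=o(1)$.

Let $u$ be the norm of the off-diagonal part of row $j$ of $M$. Applying (G3) to $Y$ and
to $MY$ gives
\[
(1-\delta)M_{jj}+bu\le1,\qquad(1-\delta)(M^{-1})_{jj}\le1 .
\]
From $(MM^{-1})_{jj}=1$ and the Cauchy--Schwarz inequality, for small $\eta$,
\[
1-\frac{bu}2\le M_{jj}(M^{-1})_{jj}\le\frac{M_{jj}}{1-\delta}\le\frac{1-bu}{(1-\delta)^2}.
\]
It follows that $bu\le4\delta$ and $1-3\delta\le M_{jj}\le1+2\delta$.
\end{proof}

The next lemma is the reason for the choice (\ref{eqn:psi}). Its last part holds however
the errors of different rows are aligned.

\begin{lem}\label{lem:score}
Let $C_3\ge1$ depend only on $f$, let $\gamma=1/(14C_3)$, and let $\delta$ be small. Put
$\Psi(w)=\E\psi(w^\top\bx)$, where $\bx\sim f^{\otimes p}$. Suppose every row of $M-I$ has
norm at most $C_3\delta$, and let $w$ be row $j$ of $M$. Then
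\begin{itemize}
\item[(1)] $w^\top\nabla\Psi(w)\ge c$, and $\Psi(w)=0$ if $w_j=1$;
\item[(2)] $\E\psi(w^\top\bx)^2\le C\delta^{2-\beta}$;
\item[(3)] $\E\big\{\sum_j\psi((M\bx)_j)\big\}^2\le
Cp\,\delta^{2-\beta}+C\big(\sum_j|M_{jj}-1|\big)^2$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemma \ref{lem:tools}(7), $\omega_m=\pi m+\pi(\beta-1)/2+O(1/m)$. For $L<m\le2L$ and
$|\omega-\omega_m|\le1$, it also gives
\begin{equation}\label{eq:zeros}
(-1)^m\varphi'(\omega)\asymp L^{-\beta},\qquad
|\varphi(\omega)|\le CL^{-\beta}|\omega-\omega_m| .
\end{equation}
We have $L\asymp1/\delta$ and $\omega_m\le7L$, so $\omega_mC_3\delta\le1/2$. Write
$w^\top\bx=w_jx_j+\zeta$. Then $\zeta$ is symmetric and independent of $x_j$, and
$\E\zeta^2\le C_3^2\delta^2$.

(1) We have $\E\cos(s\omega_mw^\top\bx)=\varphi(s\omega_mw_j)R_m(s)$, where
$R_m(s)=\E\cos(s\omega_m\zeta)$. This vanishes when $s=w_j=1$. Also $R_m(1)\ge1/2$ and
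$|R_m'(1)|\le1$. By (\ref{eq:zeros}), the derivative at $s=1$, multiplied by $(-1)^m$, is
at least $cL^{1-\beta}-CL^{-\beta}$. Summing over $m$ and multiplying by $L^{\beta-2}$
proves (1).

(2) Let $d(u)$ be the distance from $u$ to the odd integers. Dropping the $O(1/m)$ term
of $\omega_m$ and summing a geometric series, we find
\[
|\psi(u)|\le L^{\beta-2}\big\{\min(L,1/d(u))+C|u|\big\}.
\]
Now $d(w^\top\bx)\ge1-|x_j|-C_3\delta-|\zeta|$. So, for $s\ge1/L$,
\[
\Prob\big(d(w^\top\bx)\le s\big)\le C\,\E(s+C_3\delta+|\zeta|)^\beta\le Cs^\beta .
\]
Hence $\E\min(L,1/d(w^\top\bx))^2\le C\int_0^Lz^{1-\beta}dz\le CL^{2-\beta}$, which gives
(2).

(3) Write $M=I+H$, and let $j\neq k$. For two of the frequencies $\omega,\omega'$,
\[
\E\cos\big(\omega(M\bx)_j\big)\cos\big(\omega'(M\bx)_k\big)
=\frac12\sum_\pm\prod_{l=1}^p\varphi(\omega M_{jl}\pm\omega'M_{kl}).
\]
We bound the factors $l=j$ and $l=k$ by (\ref{eq:zeros}), using that $\varphi$ is even,
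and all other factors by one. Summing over the $L^2$ pairs of frequencies gives
\[
\big|\E\psi((M\bx)_j)\psi((M\bx)_k)\big|\le
C(|H_{jj}|+|H_{kj}|)(|H_{kk}|+|H_{jk}|).
\]
We have $\sum_k|H_{jk}|\le C_3\delta\sqrt p$ and $\sum_{j,k}H_{jk}^2\le C_3^2p\delta^2$.
So the sum of these bounds over $j\neq k$ is at most
$C(\sum_j|H_{jj}|+\delta\sqrt p)^2$. The terms with $j=k$ are bounded by (2).
\end{proof}

\begin{proof}[Proof of the upper bound part of Theorem \ref{thm:1}]
Condition on the training data. If the samples have a common distribution, the $D_i$ in
(\ref{eqn:self}) are independent and symmetric. Then $\E\mathcal{S}(T)^2\le1$, and
Markov's inequality gives the level $\varepsilon$. For the power, put
\[
R(T)=n(\E D_1)^2/\E D_1^2 .
\]
By Chebyshev's inequality, $|\sum D_i|\ge n|\E D_1|/2$ except with probability $4/R(T)$.
Applying Markov's inequality to $\sum D_i^2$ then gives
\begin{equation}\label{eq:snr}
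\Prob\big(\mathcal{S}(T)\le\sqrt{2/\varepsilon}\,\big)\le4(1+2/\varepsilon)/R(T).
\end{equation}
It remains to show that $R(T)$ is large, with high probability over the training data,
for one of the functions in use.

The constants are chosen in the following order. First come $\eta,C_1,C_2,C_3,\gamma$,
which depend only on $f$. Next $\Lambda$ is taken large in terms of $f$ and
$\varepsilon$. Then $c_0$ is taken so small that $\delta$ and $p/n$ are as small as
required whenever $p\le c_0N$. Last come $C_*$ and $N_0$.

Suppose first that $p\le c_0N$. By Lemma \ref{lem:pilot}, except with probability
$\varepsilon/3$, the matrix $W$ exists and $M=WA$ satisfies the conclusion of Lemma
\ref{lem:pilot}(2). Signed permutations preserve the law of $\bx$. So we may assume that
every row of $M-I$ has norm at most $C_1\delta$.

\medskip\noindent\emph{Case 1: $p\le c_0N$ and $|t|\ge C_2\delta$.}
Let $w$ be the first row of $M$, write $w^\top\bx=w_1x_1+\zeta$, and put
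$P(s)=\Prob(|w^\top\bx|>1-s\delta)$. By the symmetry of $\zeta$, for
$2C_1\le s\le1/\delta$,
\[
P(s)\ge\tfrac12\Prob(|x_1|>1-s\delta/2)\ge c(s\delta)^\beta .
\]
For every real $s$, we have $P(s)\le C\,\E\{(s+C_1)\delta+|\zeta|\}_+^\beta$. Since
$\E\zeta^2\le C\delta^2$, it follows that
\[
P(2C_1)\asymp\delta^\beta,\qquad P(-C_1-u)\le Cu^{\beta-2}\delta^\beta\quad(u>0).
\]
Let $P_l$ be the mean of $T_1$ in sample $l$. Then $P_2=P(2C_1)$, and $P_1$ is
nondecreasing in $t$. If $t\ge C_2\delta$, then $P_1\ge P(C_2/2)$. If $t\le-C_2\delta$,
then $P_1\le P(2C_1-C_2)$. We fix $C_2$ so large that $P_1\ge2P_2$ in the first case and
$P_1\le P_2/2$ in the second. In both,
\[
R(T_1)\ge\frac{n(P_1-P_2)^2}{P_1+P_2}\ge\frac{nP_2}6\ge c\Lambda p .
\]
For large $\Lambda$, the bound (\ref{eq:snr}) is at most $\varepsilon/3$.

\medskip\noindent\emph{Case 2: $p\le c_0N$ and $|t|\le C_2\delta$.}
Take $C_3=2(C_2+3C_1)$, so that Lemma \ref{lem:score} applies to all rescaled rows below.
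Let $w$ be row $j$ of $M$, and put $s^0=1/M_{jj}$, so that $|s^0-1|\le2C_1\delta$. By
Lemma \ref{lem:score}(1), $\Psi(sw)/(s-s^0)\ge c$ for $|s-1|\le2C_1\delta$. By Lemma
\ref{lem:score}(2) and Chebyshev's inequality, the sum in (\ref{eqn:calib}) fails to have
the sign of $s-s^0$ with probability at most $\min\{1,\sigma^2/(s-s^0)^2\}$, where
$\sigma^2=C\delta^{2-\beta}/n$. The set of such $s$ has measure at least $|s_j-s^0|$.
Integrating over $s$ gives $\E|s_j-s^0|\le4\sigma$. By Markov's inequality, except with
probability $\varepsilon/3$,
\[
\Big(\sum_j|s_jM_{jj}-1|\Big)^2\le C'p^2\sigma^2\le C'p\,\delta^{2-\beta}.
\]

Put $\widehat M={\rm diag}(s_j)M$. The function $T_2$ equals
$\sum_j\psi((1+t)(\widehat M\bx)_j)$ in the first sample and
$\sum_j\psi((\widehat M\bx)_j)$ in the second. Parts (1) and (3) of Lemma
\ref{lem:score} give
\[
|\E D_1|\ge cp|t|,\qquad\E D_1^2\le C'(p\,\delta^{2-\beta}+p^2t^2).
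\]
Since $\delta^{2-\beta}/(np)=\delta^2/(\Lambda p^2)\le C'r_N^2$, we conclude that
\[
1/R(T_2)\le C'(r_N^2/t^2+1/n).
\]
So (\ref{eq:snr}) is at most $\varepsilon/3$ when $|t|/r_N$ and $N$ are large.

\medskip\noindent\emph{Case 3: $p>c_0N$.}
Put $\Gamma=AS^{-1}A$. For $T_0$, we have $\E D_1=(\lambda-1)v\,\tr\,\Gamma$ and
${\rm Var}\,D_1\le C(1+\lambda^2)\tr\,\Gamma^2$. Thus
\[
\frac1{R(T_0)}\le\frac1n+\frac{C(1+\lambda^2)}{n(\lambda-1)^2}\,
\frac{\tr\,\Gamma^2}{(\tr\,\Gamma)^2}.
\]
If $\lambda\notin[1/2,2]$, this is at most $C/n$. Otherwise, we use that the training set
has at least $(1-\kappa/2)N$ observations, while $p\le(1-\kappa)N$. By Lemma
\ref{lem:tools}(3) and (4), the condition number of $\Gamma$ is at most $C'$ with
probability tending to one. The bound is then at most $1/n+C'/\{np(\lambda-1)^2\}$. This
suffices, because $1/(np)\le C'r_N^2$ when $p>c_0N$.
\end{proof}

\begin{proof}[Proof of the lower bound part of Theorem \ref{thm:2}]
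Here $|t|\le C|a_N|/N$, and by invariance we may take $\Sigma=I$. Let $f_c$ be the density
of $F_c$, and put $f_\tau(\mu)=\inf_{|s-\mu|<\tau}f_c(s)$. Almost everywhere continuity
gives $\int f_\tau\uparrow1$ as $\tau\downarrow0$. If $h\in C_c^\infty(-\tau,\tau)$ is
even and nonnegative with $\int h^2=1$, then $f_\tau*h^2\le f_c$. Fix
$\rho'\in(\rho,y)$. For a small fixed $\tau$, we can therefore write each entry as
\[
x=\mu+\iota\xi,\qquad\iota\in\{0,1\},\quad\Prob(\iota=0)<\rho',
\]
where $\xi\sim h^2$ is independent of the label $(\mu,\iota)$. On $\{\iota=0\}$, the
variable $\mu$ carries the remainder $F-(1-\rho)f_\tau*h^2$. Since $\E\xi=0$, we have
$\E\mu^2\le1$.

Fix $K$ with $y(1-1/K)>\rho'$, and divide the rows into $K$ blocks of nearly equal size.
We pass from $X$ to $X^t$ by changing one block at a time. It suffices to show that each
change alters $\E\phi$ by at most $CN|t|+o(1)$.

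Let $G$ consist of the current rows outside the block being changed. For a row $j$ in the
block, let $\Omega_j=\{i:\iota_{ji}=0\}$. With probability tending to one,
\begin{equation}\label{eq:event}
\|G\|\le4\sqrt N,\qquad|\Omega_j|\le\rho'N,\qquad
s_{\min}(G_{\Omega_j})\ge c\sqrt N\quad\mbox{for all such }j .
\end{equation}
For the corresponding rows of $X$, this follows from Hoeffding's inequality, Lemma
\ref{lem:tools}(3) and (4), and a union bound, since those rows are independent of the
sets $\Omega_j$. It carries over to $G$, which differs from them in norm by at most
$|t|\,\|X\|=o(\sqrt N)$.

Condition on $G$ and on the labels of the block, and assume (\ref{eq:event}). Let
$V_{ji}=t\mu_{ji}\mathbf{1}\{i\le n_1\}$, and define $U_j$ by (\ref{eq:U}) with
$\Omega=\Omega_j$. Then $U_j$ vanishes on $\Omega_j$, and $|U_j|\le C|V_j|$. Adding
$U_j-V_j$ to row $j$ adds a linear combination of the rows of $G$, so it does not change
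an invariant test. After these additions, the rescaled block has entries
\[
\mu_{ji}+U_{ji}+\iota_{ji}(1+t\mathbf{1}\{i\le n_1\})\xi_{ji}.
\]
For $i\in\Omega_j$, this equals the original entry $\mu_{ji}$. For other $i$, its squared
Hellinger distance from the original entry is at most $C(t^2+U_{ji}^2)$. The entries are
conditionally independent. So the conditional total variation distance between the two
blocks is at most $C|t|(Np+\sum_{j,i}\mu_{ji}^2)^{1/2}$, whose mean is at most $CN|t|$.
\end{proof}

\begin{proof}[Proof of the upper bound part of Theorem \ref{thm:2}]
\emph{Step 1: the choice of $\mathcal{A}$ and $\eta$.}
We show that they can be chosen so that $F(\mathcal{A})-|\mathcal{A}|\eta>y$ and, in
every dimension,
\begin{equation}\label{eq:ident}
\max_{a\in\mathcal{A}}\big|\Prob(w^\top\bx=a)-F\{a\}\big|\le2\eta
\quad\Longrightarrow\quad w\in\{\pm e_1,\ldots,\pm e_p\}.
\end{equation}
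Let $d$ be the difference of two independent draws from $F$, and put
$g(u)=\Prob(d=u)=\sum_aF\{a\}F\{a-u\}$. By the Cauchy--Schwarz inequality, $g(u)<g(0)$
for $u\neq0$, since the masses of the atoms cannot be periodic. As $F$ is nondegenerate,
\[
g_*:=\sum_ug(u)^2=\E g(d)<g(0)=\sum_aF\{a\}^2 .
\]
Suppose $w$ has two nonzero coordinates, say $w_1$ and $w_2$. Adding an independent
variable does not increase the sum of squared atoms. With independent copies $d_1,d_2$ of
$d$, the Cauchy--Schwarz inequality therefore gives
\[
\sum_a\Prob(w^\top\bx=a)^2\le\Prob(w_1d_1+w_2d_2=0)\le g_* .
\]

Let $\mathcal{A}_*$ be the finite set of nonzero atoms having the largest mass among
nonzero atoms. Choose a finite $\mathcal{A}\supset\mathcal{A}_*$ with $F(\mathcal{A})>y$
and $\sum_{a\in\mathcal{A}}F\{a\}^2>g_*$. For small $\eta$, the left side of
(\ref{eq:ident}) excludes $w=0$ and every $w$ with two nonzero coordinates. So $w=se_j$
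with $s\neq0$. Take $2\eta$ also smaller than the gap between the mass of a point of
$\mathcal{A}_*$ and that of any other nonzero point. Then
$\mathcal{A}_*/s\subset\mathcal{A}_*$, which forces $|s|=1$. This proves
(\ref{eq:ident}).

With this choice there is $\alpha>0$ such that, for large $N$, every $w$ satisfying (W1)
has $w^\top\bz\in\mathcal{A}$ for at least $p+\alpha N$ observations. By invariance, we
may take the two samples to be $M\bx_i^{(1)}$ and $\bx_i^{(2)}$, where
$M=\Sigma_2^{-1/2}\Sigma_1^{1/2}$.

\medskip\noindent\emph{Step 2: the size.}
Let $M=I$. By Hoeffding's inequality, $e_j$ satisfies (W1) except with probability
$Ce^{-cN}$. Condition on such a row $j$, and keep the columns where it lies in
$\mathcal{A}$. On these columns row $j$ is nonzero, and the other rows have IID entries.

We use an observation of \citet{Odlyzko}. A vector in a given subspace of dimension $k$
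is determined by $k$ suitable coordinates. So a vector of $m$ IID entries lies in that
subspace with probability at most $q_0^{m-k}$, where $q_0<1$ is the largest mass of an
atom. Exposing the rows one at a time, we see that (W2) fails with probability at most
$pq_0^{\alpha N}$. A union bound over $j$ shows that all $e_j$ are witnesses, except with
probability $e^{-cN}$.

\medskip\noindent\emph{Step 3: the power.}
Let $M$ be arbitrary. We first show that, for a large constant $k$, except with
probability $e^{-N}$, every witness $w$ has at most $k$ nonzero coordinates in $w$ or in
$M^\top w$.

By (W2), a witness is determined by a set $I$ of $p$ linearly independent observations
and by its values in $\mathcal{A}$ on them. It also takes values in $\mathcal{A}$ on a
disjoint set $J$ of $\lceil\alpha N\rceil$ observations. There are at most
$(3|\mathcal{A}|)^N$ choices of $I$, $J$ and the values on $I$. Fix one, and condition on
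the observations in $I$. If both $w$ and $M^\top w$ have more than $k$ nonzero
coordinates, Lemma \ref{lem:tools}(6) bounds the probability of the requirement on $J$ by
$(C_F|\mathcal{A}|/\sqrt k)^{\alpha N}$. For large $k$, the union bound is at most
$e^{-N}$.

Let $\mathcal{U}$ consist of all vectors with at most $k$ nonzero coordinates, together
with the $4p$ fixed vectors $\pm M^\top e_j$ and $\pm M^{-\top}e_j$. Apply Lemma
\ref{lem:tools}(1) to each support of size $k$, and Hoeffding's inequality to the fixed
vectors. Except with probability $Cp^ke^{-cN}$, the proportion of $i$ with
$u^\top\bx_i^{(l)}=a$ is within $\eta$ of $\Prob(u^\top\bx=a)$, for all
$u\in\mathcal{U}$, $a\in\mathcal{A}$ and $l=1,2$. Neither exceptional probability bound
depends on $M$.

Outside these two events, let $w$ be a witness. One of $w$ and $M^\top w$ belongs to
$\mathcal{U}$, so it is a signed coordinate vector by (W1) and (\ref{eq:ident}). The other
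is then one of the fixed vectors in $\mathcal{U}$, and it too is a signed coordinate
vector. If the witnesses span $\mathbb{R}^p$, it follows that $M$ is a signed permutation
matrix. But $M$ is a product of two positive definite matrices, so its eigenvalues are
positive. An orthogonal matrix with positive eigenvalues is the identity. Hence, outside
the two events, $\phi^\circ$ accepts only if $\Sigma_1=\Sigma_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Auddy and Yuan(2023)]{AuddyYuan}
Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis:
statistical optimality and computational tractability. arXiv:2303.18156.

\bibitem[Cai and Ma(2013)]{CaiMa}
Cai, T.T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance
matrices. \emph{Bernoulli}, 19, 2359--2388.

\bibitem[Efron(1969)]{Efron}
Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{Journal of the
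American Statistical Association}, 64, 1278--1302.

\bibitem[Erd\'elyi(1956)]{Erdelyi}
Erd\'elyi, A. (1956). \emph{Asymptotic Expansions}. Dover.

\bibitem[Frieze et al.(1996)]{FJK}
Frieze, A., Jerrum, M. and Kannan, R. (1996). Learning linear transformations.
\emph{Proceedings of the 37th Symposium on Foundations of Computer Science}, 359--368.

\bibitem[Giri(1968)]{Giri}
Giri, N. (1968). On tests of the equality of two covariance matrices. \emph{Annals of
Mathematical Statistics}, 39, 275--277.

\bibitem[Hallin and Paindaveine(2009)]{Hallin}
Hallin, M. and Paindaveine, D. (2009). Optimal tests for homogeneity of covariance,
scale, and shape. \emph{Journal of Multivariate Analysis}, 100, 422--444.

\bibitem[Hansen et al.(2026)]{Hansen}
Hansen, P.R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of
Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

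\bibitem[Ibragimov and Has'minskii(1981)]{IH}
Ibragimov, I.A. and Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic
Theory}. Springer.

\bibitem[Koo et al.(2019)]{Koo}
Koo, T., Cho, S. and Lim, J. (2019). An invariant test for equality of two large scale
covariance matrices. arXiv:1911.06006.

\bibitem[Lehmann and Romano(2005)]{LR}
Lehmann, E.L. and Romano, J.P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed.
Springer.

\bibitem[Odlyzko(1988)]{Odlyzko}
Odlyzko, A.M. (1988). On subspaces spanned by random selections of $\pm1$ vectors.
\emph{Journal of Combinatorial Theory, Series A}, 47, 124--133.

\bibitem[Rogozin(1961)]{Rogozin}
Rogozin, B.A. (1961). On the increase of dispersion of sums of independent random
variables. \emph{Theory of Probability and Its Applications}, 6, 97--99.

\bibitem[Rudelson and Vershynin(2015)]{RV}
Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of
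high-dimensional distributions. \emph{International Mathematics Research Notices}, 2015,
9594--9617.

\bibitem[Schuchman(1964)]{Schuchman}
Schuchman, L. (1964). Dither signals and their effect on quantization noise. \emph{IEEE
Transactions on Communication Technology}, 12, 162--165.

\bibitem[Smith(1994)]{Smith}
Smith, R.L. (1994). Nonregular regression. \emph{Biometrika}, 81, 173--183.

\bibitem[Tikhomirov(2016)]{Tikhomirov}
Tikhomirov, K.E. (2016). The smallest singular value of random rectangular matrices with
no moment assumptions on entries. \emph{Israel Journal of Mathematics}, 212, 289--314.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wu and Verd\'u(2012)]{WuVerdu}
Wu, Y. and Verd\'u, S. (2012). Optimal phase transitions in compressed sensing.
\emph{IEEE Transactions on Information Theory}, 58, 6241--6263.

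\bibitem[Yi and Neykov(2024)]{YiNeykov}
Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in
linear regression with uniform noise. \emph{Bernoulli}, 30, 534--553.

\bibitem[Yin et al.(1988)]{YBK}
Yin, Y.Q., Bai, Z.D. and Krishnaiah, P.R. (1988). On the limit of the largest eigenvalue
of the large dimensional sample covariance matrix. \emph{Probability Theory and Related
Fields}, 78, 509--521.

\bibitem[Zhang et al.(2019)]{Zhang19}
Zhang, Q., Hu, J. and Bai, Z. (2019). Invariant test based on the modified correction to
LRT for the equality of two high-dimensional covariance matrices. \emph{Electronic
Journal of Statistics}, 13, 850--881.

\bibitem[Zhang et al.(2020)]{Zhang20}
Zhang, Q., Hu, J. and Bai, Z. (2020). Modified Pillai's trace statistics for two
high-dimensional sample covariance matrices. arXiv:2001.00397.

\end{thebibliography}

\end{document}
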